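# Finite element error estimates for Neumann boundary control problems with arbitrarily many corners and holes

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear-quadratic Neumann boundary control problem with box constraints is considered in a planar domain bounded by $k$ curves, which may be polygons with any number of corners or fractals. The curves are assumed to be uniformly separated quasicircles, the domain to satisfy a measure density condition and a local Sobolev–Poincaré inequality, and the boundary measure to satisfy a power bound. For $N\ge 2k$ we construct a priori graded meshes with $O(N)$ triangles on which linear elements approximate control, state and adjoint state with an $L^2$-error, in the domain and on the boundary, of order
$$N^{-1}\big(k\ln^2(N/k)+\ln^4N\big).$$
The constant does not depend on the number of corners, and no assumption on the active set is made. Triangles may be cut by the boundary; for polygons the mesh can be fitted at the additional cost of one coarse triangulation. For the sum of the errors, the bound is sharp in this class of domains, whatever triangulation is used. On the Koch snowflake with positive control bounds the best order of this sum is exactly $N^{-1}\ln^4N$.

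**Keywords:** Neumann boundary control, a priori error estimates, mesh grading, fractal boundary, perforated domain, lower bounds

## 1 Introduction

We study finite element approximations of the problem
$$\min_{u\in U_{ad}}\ \frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Gamma)}^2,\qquad U_{ad}:=\{u\in L^2(\Gamma):a\le u\le b\},\tag{1.1}$$
in which $y=Su$ solves, in the weak sense,
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\Gamma.\tag{1.2}$$
Here $\nu>0$ and $a<b$ are real numbers and $y_d\in L^2(\Omega)$. The boundary $\Gamma$ of the bounded domain $\Omega\subset\mathbb R^2=\mathbb C$ consists of disjoint Jordan curves $\Gamma_1,\dots,\Gamma_k$. It carries a finite measure $\sigma$, and $L^2(\Gamma)$ stands for $L^2(\Gamma,\sigma)$. Typical choices are arc length on a polygon and Hausdorff measure on a fractal.

For a fixed polygon the role of mesh grading is well understood. Mateos and Rösch [18] obtained reduced orders on quasi-uniform meshes of nonconvex domains, both for the variational discretization of Hinze [15] and for the postprocessing approach of Meyer and Rösch [19]. Apel, Pfefferer and Rösch [3] recovered the order $h^{3/2}$ by grading towards each reentrant corner, and identified the finite element error on the boundary as the obstacle to more. In [4] they reached $h^2|\ln h|^{3/2}$ for Hölder continuous $y_d$, with a structural assumption on the active set in the postprocessing approach. Polyhedra are treated in [5] and by Pfefferer and Vexler [20], who obtain $h^2|\ln h|$ for edge angles below $2\pi/3$. In the plane, second order means an error of about $N^{-1}$ with $N$ triangles.

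These results treat the singularities one at a time, and their constants depend on the domain in an unspecified way. They do not tell us whether grading still works when there are very many corners, or what each corner costs. We show, under Assumption 2.1 below, that for $N\ge2k$ the attainable accuracy is
$$\mathcal E(k,N):=\frac{k\ln^2(N/k)+\ln^4N}{N}.\tag{1.3}$$
Thus all corners together cost at most logarithmic factors, even in the fractal limit, whereas the number of holes enters linearly. The error is always the sum of the $L^2$-errors of control, state and adjoint state, including the traces.

* The accuracy (1.3) is achieved on a mesh which depends only on $\Omega$, $\sigma$ and $N$, by the variational discretization and already by piecewise constant controls (Theorems 3.2 and 3.3). A fitted mesh has to contain a coarse triangulation of the polygon in addition.
* No triangulation does better on the whole class of domains (Theorem 3.5). If $k=1$, $\sigma$ is Ahlfors regular of dimension $s\in(1,2)$ and $a>0$, then the best order is $N^{-1}\ln^4N$ for every $y_d$ and every $s$ (Theorem 3.4).
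* On such curves and their polygonal approximations, meshes that are spread evenly along the boundary lose an algebraic factor for suitable $y_d$ (Theorem 3.4). Corners with equal angles must therefore be treated unequally.

Let us mention further related work. Corner-graded meshes on a fixed Koch prefractal are analyzed in [9]. Neumann data on self-similar ramified boundaries are treated in [1], and a discontinuous Galerkin method with fractal elements in [12]. Besov regularity, which governs adaptive approximation, is studied for Lipschitz domains in [10]. Conformal maps are used for computations on the snowflake in [7], and for polynomial sampling sets on quasicircles in [22]. Along a straight side our meshes resemble those of Pfefferer and Winkler [21]. Counting triangles by a Lipschitz size function is standard in mesh generation [23]. The lower bounds use two classical ideas: averaging the logarithm of the derivative of a conformal map, as in Makarov's work on harmonic measure [17], and M. Riesz's converse of the $L\log L$ theorem for conjugate functions [24, Ch. VII].

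Section 2 contains a weighted regularity estimate which is uniform in the geometry. The meshes and the main results are stated in Section 3. The upper bounds are proved in Sections 4 and 5, and the lower bounds in Sections 6 and 7.

The letters $c$ and $C$ denote positive generic constants, and $\sim$ denotes a two-sided estimate. They may depend on $M$ and $\alpha$ from Assumption 2.1, on $\nu,a,b$ and a bound for $\|y_d\|_{L^2(\Omega)}$, on the smallest mesh angle in the upper bounds, and on $s$ in the lower bounds. They never depend on $k$, $N$ or the number of corners.

## 2 Regularity in weighted spaces and optimality conditions

We write $\Omega(x,r):=\Omega\cap B(x,r)$ and $d(x):=\operatorname{dist}(x,\Gamma)$. The mean value of $v$ over $\Omega(x,r)$ is $v_{x,r}$.

**Assumption 2.1.** *There are $M\ge2$ and $\alpha\in(0,1]$ such that $\operatorname{diam}\Omega\le M$ and the following holds.*

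(A1) *Any two points $x,x'\in\Gamma_i$ are joined by a subarc of $\Gamma_i$ of diameter at most $M|x-x'|$. For $i\ne j$ we have $\min(\operatorname{diam}\Gamma_i,\operatorname{diam}\Gamma_j)\le M\operatorname{dist}(\Gamma_i,\Gamma_j)$.*

(A2) *For $x\in\bar\Omega$, $r>0$ and $v\in H^1(\Omega)$,*
$$|\Omega(x,r)|\ge M^{-1}\min(r,1)^2,\qquad\|v-v_{x,r}\|_{L^2(\Omega(x,r))}\le M\|\nabla v\|_{L^1(\Omega(x,Mr))}.$$

(A3) *For all discs, $\sigma(B(x,r))\le Mr^\alpha$.*

This assumption is in force throughout.

**Remark 2.2.** The first part of (A1) is Ahlfors' characterization of quasicircles. Condition (A2) holds in uniform domains of diameter about one [8, 13]. For $k=1$ and such a diameter it therefore follows from (A1), with a larger $M$. The Koch snowflake with Hausdorff measure, and all its prefractal polygons with normalized arc length, satisfy the assumption with $\alpha=1$ and a common $M$. Periodically perforated domains are discussed in Section 7.

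Let $x,x'\in\bar\Omega$, $r\le10M$ and $B(x',r/2)\subset B(x,r)$. By (A2) and Hölder's inequality,
$$|v_{x,r}-v_{x',r/2}|\le c\,r^{1-2/q}\|\nabla v\|_{L^q(\Omega(x,Mr))},\qquad q\ge1.\tag{2.1}$$

**Lemma 2.3.** *For $v\in H^1(\Omega)$ the trace $v(x):=\lim_{n\to\infty}v_{x,2^{-n}}$ exists $\sigma$-almost everywhere. With $2/q=1+\alpha/4$ and the mean value $v_\Omega$ over $\Omega$, we have $\|v-v_\Omega\|_{L^2(\Gamma)}\le c\|\nabla v\|_{L^q(\Omega)}$.*

*Proof.* Since $q<2$, Fubini's theorem and (A3) give
$$\int_\Gamma\|\nabla v\|^2_{L^q(\Omega(x,Mr))}\,d\sigma(x)\le cr^\alpha\|\nabla v\|_{L^q(\Omega)}^2.$$
By (2.1), $\|v_{\cdot,r}-v_{\cdot,r/2}\|_{L^2(\Gamma)}\le cr^{\alpha/4}\|\nabla v\|_{L^q(\Omega)}$. We sum over the dyadic numbers $r\le2M$. □

For $v\in H^1(\Omega)\cap C(\bar\Omega)$ this trace is the restriction to $\Gamma$. Given $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, let $w\in H^1(\Omega)$ be the solution of
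$$(w,v)_{H^1(\Omega)}=(f,v)_{L^2(\Omega)}+(g,v)_{L^2(\Gamma)}\qquad\forall v\in H^1(\Omega).\tag{2.2}$$
We write $w=Pf+Sg$, which gives the meaning of (1.2), and set $\|(f,g)\|^2:=\|f\|_{L^2(\Omega)}^2+\|g\|_{L^2(\Gamma)}^2$. The next lemma is an estimate of Meyers type.

**Lemma 2.4.** *There is $q_0=q_0(M,\alpha)>2$ such that*
$$\|w\|_{H^1(\Omega)}+\|w\|_{L^\infty(\Omega)}+\|\nabla w\|_{L^{q_0}(\Omega)}\le c\|(f,g)\|.$$

*Proof.* The $H^1$-bound follows from Lemma 2.3. The functional $v\mapsto(f-w,v)_{L^2(\Omega)}+(g,v)_{L^2(\Gamma)}$ vanishes on constants. By Lemma 2.3, (A2) and the Hahn–Banach theorem it equals $\int_\Omega X\cdot\nabla v$, where $\|X\|_{L^{q'}}\le c\|(f,g)\|$ and $q'>2$.

We test with $\chi^2(w-w_{x,2r})$, where $\chi$ is a cut-off function, and use (A2). This gives
$$\int_{\Omega(x,r)}|\nabla w|^2\le cr^{-2}\Big(\int_{\Omega(x,Cr)}|\nabla w|\Big)^2+c\int_{\Omega(x,Cr)}|X|^2,$$
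first for $x\in\bar\Omega$ and then, by recentring, for all $x\in\mathbb C$. Extend $\nabla w$ and $X$ by zero. By Gehring's lemma [11, Ch. V], this reverse Hölder inequality implies $\|\nabla w\|_{L^{q_0}}\le c(\|\nabla w\|_{L^2}+\|X\|_{L^{q'}})$ for some $q_0\in(2,q')$ depending only on its constants. Summing (2.1) with $q=q_0$ yields the maximum norm bound. □

We mark one arbitrary point $x^{(i)}$ on each $\Gamma_i$ and put
$$\delta(x):=\min_i|x-x^{(i)}|,\qquad\eta(x):=\min\big(1,\sqrt k\,\delta(x)\big)^\beta,\qquad\beta:=1-2/q_0.$$
On $\bar\Omega$ we have $d\le\delta\le c\eta$. Moreover
$$|\{x\in\mathbb C:\sqrt k\,\delta(x)<t\}|\le\pi t^2.\tag{2.3}$$
Hence $\int_\Omega\eta^{-1/\beta}\le c$. From Hölder's inequality, Lemma 2.4 and (2.3) we obtain
$$\int_\Omega\eta^{-1}|\nabla w|^2\le c\|(f,g)\|^2,\qquad\int_D\eta\,\delta^{-2}\le ck\quad\text{if }\operatorname{diam}D\le2M.\tag{2.4}$$

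Next we flatten the boundary. Let $\Omega_i$ be the component of the complement of $\Gamma_i$ in the Riemann sphere which contains $\Omega$. Let $\Phi_i$ map $\Omega_i$ conformally onto the upper half-plane $\mathbb H$ with $\Phi_i(x^{(i)})=\infty$. We write $\mathbb D_t:=B(0,t)$.

**Lemma 2.5 (Charts).** *There are $\epsilon_0\in(0,1/4)$, $A\ge1$ and $c_0,\gamma\in(0,1/4)$, depending only on $M$, with the following properties. Let $x_0\in\Gamma_i$ and $0<Ar\le\epsilon_0\delta(x_0)$. Then a real affine normalization $\Phi$ of $\Phi_i$ extends to a homeomorphism of the sphere whose inverse $\phi$ and the sets $U_t:=\phi(\mathbb D_t)$ satisfy*
$$\phi(0)=x_0,\qquad B(x_0,r)\subset U_1\subset U_4\subset B(x_0,Ar),\qquad U_4\cap\Omega=\phi(\mathbb D_4\cap\mathbb H).$$
*For distinct $z,z',z''\in\mathbb D_4$,*
$$\frac{|\phi(z)-\phi(z')|}{|\phi(z)-\phi(z'')|}\le c\max(t^\gamma,t^{1/\gamma}),\qquad t=\frac{|z-z'|}{|z-z''|},\tag{2.5}$$
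*and the same holds for $\Phi$ on $U_4$. In particular*
$$c|z-z'|^{1/\gamma}\le r^{-1}|\phi(z)-\phi(z')|\le C|z-z'|^\gamma.\tag{2.6}$$
*For $x=\phi(z)\in U_3\cap\Omega$,*
$$d(x)\sim|\phi(z)-\phi(\operatorname{Re}z)|\sim|\phi'(z)|\operatorname{Im}z,\qquad\Phi\big(B(x,2c_0d(x))\big)\subset B\big(z,\tfrac14\operatorname{Im}z\big).\tag{2.7}$$

*Proof.* A curve meeting $B:=B(x_0,\epsilon_0\delta(x_0))$ has diameter at least $\delta(x_0)/2$. For small $\epsilon_0$, (A1) shows that $B$ meets only $\Gamma_i$, so that $B\cap\Omega=B\cap\Omega_i$.

By Ahlfors' theorem [2], $\Phi_i$ extends to a quasiconformal map of the sphere with dilatation bounded in terms of $M$. It is finite on $B(x_0,\delta(x_0))$. A quasiconformal map of a disc into $\mathbb C$ satisfies (2.5) on the concentric disc of half the radius, and so does its inverse, with constants depending only on the dilatation [6, Sect. 3.6], [14, Ch. 10–11].

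We normalize by $\Phi(x_0)=0$ and $\max_{|x-x_0|=r}|\Phi(x)|=1$. For large $A$, (2.5) gives $|\Phi|\ge4$ on $\partial B(x_0,Ar)$. The inclusions and (2.6) follow. Again by (2.5), $\phi(B(z,\frac14\operatorname{Im}z))\subset\Omega$ lies between two discs about $x$ with radii comparable to $|\phi(z)-\phi(\operatorname{Re}z)|$. Together with the Schwarz lemma this gives (2.7). □

In a chart we always write $z=\Phi(x)$, $\zeta=\Phi(\xi)$ and
$$K(z,\zeta):=\frac{\operatorname{Im}z}{|z-\bar\zeta|}\in(0,1].$$

**Lemma 2.6.** *Let $w$ solve (2.2) and put $\mu:=g\sigma+(f-w)\,dx|_\Omega$. For almost all $x\in U_2\cap\Omega$,*
$$|\nabla w(x)|\le\frac c{d(x)}\Big(\int_{U_3}K(z,\zeta)\,d|\mu|(\xi)+\operatorname{Im}z\,\|\nabla w\|_{L^2(U_3\cap\Omega)}\Big)+c\int_{U_3\cap B(x,d(x)/2)}\frac{|\Delta w(\xi)|}{|x-\xi|}\,d\xi.$$

*Proof.* The Dirichlet integral is conformally invariant, so the even reflection $\tilde w$ of $w\circ\phi$ belongs to $H^1(\mathbb D_3)$. For $\chi\in C_0^\infty(\mathbb D_3)$ the function $\chi(\Phi)+\chi(\bar\Phi)$ lies in $H^1(\Omega)\cap C(\bar\Omega)$. Inserting it into (2.2) shows that $-\Delta\tilde w$ is the sum of the image of $\mu|_{U_3}$ under $\Phi$ and its mirror image.

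Let $V$ be the logarithmic potential of this measure. Then $\tilde w-V$ is harmonic in $\mathbb D_3$, and on $\mathbb D_2$
$$|\nabla(\tilde w-V)|\le c\|\nabla(\tilde w-V)\|_{L^1(\mathbb D_3)}\le c\big(\|\nabla w\|_{L^2(U_3\cap\Omega)}+|\mu|(U_3)\big),\qquad|\nabla V(z)|\le c\int_{U_3}\frac{d|\mu|(\xi)}{|z-\zeta|}.$$
We multiply by $|\Phi'(x)|\sim\operatorname{Im}z/d(x)$ and note that $\operatorname{Im}z\le5K(z,\zeta)$. If $|x-\xi|\ge d(x)/2$, then $|z-\zeta|\ge c\operatorname{Im}z$ by (2.5) and (2.7), and hence $|z-\bar\zeta|\le c|z-\zeta|$. Otherwise Koebe's theorem gives $|z-\zeta|\ge c|\Phi'(x)||x-\xi|$. □

By Vitali's lemma we choose unmarked points $x_j\in\Gamma$, with radii $r_j:=\epsilon_0\delta(x_j)/A$, such that the discs $B(x_j,r_j/10)$ are disjoint and the discs $B(x_j,r_j/2)$ cover all unmarked points of $\Gamma$. We put $B_j:=B(x_j,r_j)$ and $\eta_j:=\eta(x_j)$, and denote the sets of the chart at $(x_j,r_j)$ by $U_t^j$.

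On $U_4^j$ we have $\delta\sim r_j$ and $\eta\sim\eta_j$. Hence these sets have bounded overlap, and $\sum_j\eta_j\le ck$ by (A2) and (2.4). At points of $\Omega$ outside all $B_j$ we have $d\sim\delta$.

Let $h\in(0,1/3]$, $\ell:=|\ln h|$ and $\rho:=\sigma+dx|_\Omega$. The following weight replaces the usual powers of the distances to the corners:
$$W_j(x):=\int_{U_3^j}K(z,\zeta)\,d\rho(\xi)+\frac{\eta_j}{\ell}\operatorname{Im}z,\qquad W:=\eta\,\frac{d^2}{\delta^2}+\sum_j\mathbf 1_{B_j}W_j.\tag{2.8}$$

**Lemma 2.7.** *Let $x,x'\in U_2^j\cap\Omega$, $\xi\in U_3^j\cap\bar\Omega$ and $\vartheta:=\alpha\gamma/2$.*

(a) *If $|z-z'|\le t\operatorname{Im}z'$, then $K(z,\zeta)\le(1+2t)K(z',\zeta)$ and $W_j(x)\le(1+2t)W_j(x')$.*

(b) *We have $c\,d(x)^2\le W_j(x)\le C(\eta_j\operatorname{Im}z)^\vartheta$.*

(c) *The following estimates hold:*
$$\int_{U_2^j\cap\Omega}\frac{W_j}{W_j+h^2}\,\frac{K(z,\zeta)}{d^2}\,dx\le c\ell^2,\qquad\int_{U_2^j\cap\Omega}\frac{W_j}{W_j+h^2}\,\frac{\operatorname{Im}z}{d^2}\,dx\le c\ell.$$

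*Proof.* (a) We have $\operatorname{Im}z\le(1+t)\operatorname{Im}z'$, and therefore $1/K(z',\zeta)\le t+(1+t)/K(z,\zeta)$. Now use $K\le1$.

(b) The lower bound holds since $K\ge c$ for $\xi\in B(x,c_0d(x))$. By (A3) and (2.6), the image of $\rho|_{U_3^j}$ gives mass at most $cr_j^\alpha t^{2\vartheta}$ to discs of radius $t$. The upper bound follows from $K\le(\operatorname{Im}z/|z-\zeta|)^\vartheta$ and $r_j\le c\eta_j$.

(c) Put $t=\operatorname{Im}z$. By (2.7), the measure $d^{-2}dx$ is comparable to $t^{-2}\,d(\operatorname{Re}z)\,dt$. The first factor is at most $\min(1,ch^{-2}t^\vartheta)$, and $\int_{-2}^2K\,d(\operatorname{Re}z)\le ct\ln(4/t)$. Integration over $0<t<2$ gives both bounds. □

**Theorem 2.8.** *The solution of (2.2) satisfies*
$$\int_\Omega\frac{|\nabla w|^2+d^2|D^2w|^2}{W+h^2}\,dx\le c\,\ell^2\|(f,g)\|^2.$$

*Proof.* Let $\mu_2:=g^2\sigma+|\Delta w|^2dx|_\Omega$. Its mass is at most $c\|(f,g)\|^2$. In the $j$-th chart the Cauchy–Schwarz inequality, (2.8) and Lemma 2.7(b) give
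$$\Big(\int K\,d|\mu|\Big)^2\le W_j\int K\,d\mu_2,\qquad(\operatorname{Im}z)^2\le W_j\frac{\ell\operatorname{Im}z}{\eta_j},\qquad\Big(\int\frac{|\Delta w|}{|x-\xi|}\,d\xi\Big)^2\le\frac{cW_j}{d(x)}\int\frac{|\Delta w|^2}{|x-\xi|}\,d\xi,$$
with the domains of integration of Lemma 2.6. We divide by $W_j+h^2$ and integrate in $x$. Lemma 2.7(c) applies to the first two terms, and Fubini's theorem with $d(x)\sim d(\xi)$ to the third. We arrive at
$$\int_{U_2^j\cap\Omega}\frac{|\nabla w|^2+d^2|\Delta w|^2}{W_j+h^2}\le c\ell^2\Big(\mu_2(U_3^j)+\int_{U_3^j\cap\Omega}\eta^{-1}|\nabla w|^2\Big).\tag{2.9}$$

On a disc $B=B(x,c_0d(x))$, interior regularity yields
$$\|d\,D^2w\|_{L^2(B)}\le c\big(\|\nabla w\|_{L^2(2B)}+\|d\,\Delta w\|_{L^2(2B)}\big).$$
For $x\in B_j\cap\Omega$ the doubled disc $2B$ lies in $U_2^j$, and $W_j$ varies on it by a bounded factor. A Whitney covering shows that the part of the asserted integral over $B_j\cap\Omega$ is bounded by the right-hand side of (2.9). We sum over $j$ and use (2.4).

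Outside all $B_j$ we have $W\ge c\eta$. The same covering argument bounds this part by $c\int_\Omega\eta^{-1}(|\nabla w|^2+d^2|\Delta w|^2)\le c\|(f,g)\|^2$. □

Problem (1.1) is strictly convex and has a unique solution $\bar u$. As usual (see [3]), it is characterized by
$$\bar y=S\bar u,\qquad\bar p=P(\bar y-y_d),\qquad\bar u=\Pi_{[a,b]}(-\bar p|_\Gamma/\nu),\tag{2.10}$$
where $\Pi_{[a,b]}$ is the pointwise projection onto $[a,b]$.

## 3 Discretization and main results

Let $\mathcal T$ be a conforming triangulation of a closed polygonal set $D\supset\bar\Omega$ with $\operatorname{diam}D\le2M$, and let $h_T:=\operatorname{diam}T$. The space $V_h$ consists of the restrictions to $\Omega$ of the continuous piecewise linear functions. If $\Omega$ is a polygon and $D=\bar\Omega$, this is the standard fitted space. All integrals are taken exactly over $\Omega$ and $\Gamma$. The Galerkin approximation of (2.2) in $V_h$ is denoted by $w_h=P_hf+S_hg$.

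With $\kappa:=\epsilon_0/(100AM)$ we define the mesh size function
$$H(x):=\min\Big\{\kappa\delta(x)+h^{2/\alpha},\ \inf_{x'\in\Omega:\ W(x')\ge h^2}\Big(\frac{h\,d(x')}{\sqrt{W(x')}}+\kappa|x-x'|\Big)\Big\}.\tag{3.1}$$
It is Lipschitz continuous with constant $\kappa$, and $H\le2$ on $D$.

**Definition 3.1.** *A shape-regular triangulation is called $h$-graded if $h_T\le\min_TH$ for all $T\in\mathcal T$.*

For orientation, on the bisector of an isolated reentrant corner with angle $\pi/\lambda$ the weight behaves like $r^\lambda$, where $r$ is the distance to the corner. This corresponds to the grading parameter $\lambda/2$ in the notation of [3]. The factor in front of $r^\lambda$ varies from corner to corner, and it decides which corners are resolved at all.

We treat two control spaces together. In the variational approach $U_h:=L^2(\Gamma)$. In the fully discrete approach $\Gamma$ is partitioned into finitely many Borel sets $G$, each contained in one triangle, and $U_h$ consists of the functions that are constant on each $G$. The $L^2(\Gamma)$-projection onto $U_h$ is $Q_h$.

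The discrete problem is (1.1) with $S_h$ in place of $S$ and $U_h\cap U_{ad}$ in place of $U_{ad}$. Let $\bar u_h$ be its solution, and put $p_h(u):=P_h(S_hu-y_d)$, $\bar y_h:=S_h\bar u_h$ and $\bar p_h:=p_h(\bar u_h)$. Then
$$(\bar p_h+\nu\bar u_h,u_h-\bar u_h)_{L^2(\Gamma)}\ge0\qquad\forall u_h\in U_h\cap U_{ad}.\tag{3.2}$$
With $\|v\|_*^2:=\|v\|_{L^2(\Omega)}^2+\|v\|_{L^2(\Gamma)}^2$ we define
$$\operatorname{err}(\mathcal T):=\|\bar u-\bar u_h\|_{L^2(\Gamma)}+\|\bar y-\bar y_h\|_*+\|\bar p-\bar p_h\|_*.$$
By (2.10), the error of the postprocessed control $\Pi_{[a,b]}(-\bar p_h/\nu)$ is at most $\operatorname{err}(\mathcal T)/\nu$. The following theorems hold for both approaches.

**Theorem 3.2.** *Under Assumption 2.1, every $h$-graded triangulation satisfies $\operatorname{err}(\mathcal T)\le ch^2|\ln h|^2$.*

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $\mathcal T_0$ be a shape-regular triangulation of $D$ with $N_0$ triangles. For every $N\ge2k$ there is a shape-regular refinement $\mathcal T$ of $\mathcal T_0$, independent of $y_d,\nu,a,b$, such that*
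$$\#\mathcal T\le c(N_0+N),\qquad\operatorname{err}(\mathcal T)\le c\,\frac{k\ln^2(N/k)+\ln^4N}N.$$

For a square $D$ one can take $N_0=2$, so $N$ may be much smaller than the number of corners.

In the lower bounds the triangulation is arbitrary. It may be anisotropic and may depend on the solution.

**Theorem 3.4.** *Let Assumption 2.1 hold with $k=1$, and let $1<s<2$. Suppose that*
$$M^{-1}t^s\le\sigma(B(x,t))\le Mt^s\qquad\text{for }x\in\Gamma,\ \varepsilon<t\le1,\tag{3.3}$$
*where $\varepsilon\ge0$ is sufficiently small in terms of $M,\alpha,s,a,b$. Let $\mathcal T$ have at most $N$ triangles, $N\ge2$, and put $N_\varepsilon:=\min(N,1/\varepsilon)$.*

(i) *If $a>0$, then $\operatorname{err}(\mathcal T)\ge cN^{-1}\ln^4N_\varepsilon$ for every $y_d$.*

(ii) *There are $\tau=\tau(M,s)>0$ and $y_d$ with $\|y_d\|_{L^2(\Omega)}\le C$, both independent of $\mathcal T$ and $N$, with the following property. If every disc $B(x,t)$ with $x\in\Gamma$ and $t>\varepsilon$ contains at most $MNt^s$ triangles, then $\operatorname{err}(\mathcal T)\ge cN^{-1}N_\varepsilon^\tau$.*

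The Koch snowflake satisfies (3.3) with $s=\ln4/\ln3$ and $\varepsilon=0$. Its prefractal with $m$ corners satisfies it with $\varepsilon\sim m^{-1/s}$. The hypothesis in (ii) says that the triangles are spread evenly along the boundary. For such meshes on the prefractals, $N\operatorname{err}(\mathcal T)$ is at least a constant times a power of $m$ once $N\ge m$.

**Theorem 3.5.** *Let $0<a<b$ and $\nu>0$. There are constants $M,c,C$ with the following property. For all $k\ge1$ and $N\ge2k$ there exist a domain with at most $k$ boundary curves and a measure $\sigma$, satisfying Assumption 2.1 with $M$ and $\alpha=1$, and a desired state with $\|y_d\|_{L^2(\Omega)}\le C$, such that*
$$\operatorname{err}(\mathcal T)\ge c\,\mathcal E(k,N)$$
*for every triangulation with at most $N$ triangles.*

## 4 Results on the meshes and on the finite element error

**Lemma 4.1.** *We have $H\ge ch^Ck^{-1/2}$ and $\int_DH^{-2}\le c(k+\ell^2)h^{-2}$.*

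*Proof.* On $B_j\cap\Omega$, (2.6) and (2.7) give $\operatorname{Im}z\le c(d/r_j)^\gamma$, and hence $\eta_j\operatorname{Im}z\le c(\sqrt k\,d)^{\beta\gamma}$. Also $\eta d^2/\delta^2\le\min(1,\sqrt k\,d)^\beta$. By Lemma 2.7(b) we obtain $W\le c\min(1,\sqrt k\,d)^{\beta\gamma\vartheta}$. Thus $W(x')\ge h^2$ implies $\sqrt k\,d(x')\ge ch^C$, and the first assertion follows.

Let $\epsilon_1\le\kappa/4$ be a small constant. By (2.3), the set where $H\ge\epsilon_1\delta$ contributes at most
$$ck\int_D(\sqrt k\,\delta+h^C)^{-2}\le ck\ell$$
to the integral.

Now let $t:=H(x)<\epsilon_1\delta(x)$. By (3.1) there is $x'\in\Omega$ with
$$W(x')\ge h^2,\qquad h\,d(x')W(x')^{-1/2}\le2t,\qquad|x-x'|\le2t/\kappa\le\delta(x)/2.$$
Only boundedly many terms of $W(x')$ in (2.8) are nonzero, so one of them is at least $cW(x')$. If it is the first term, then $t^{-2}\le ch^{-2}\eta(x)\delta(x)^{-2}$. By (2.4), such points $x$ contribute at most $ckh^{-2}$.

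Otherwise $x'\in B_j$ and $W_j(x')\ge cW(x')$ for some $j$, and $t\le c\epsilon_1r_j$. If $d(x')\ge t$, we put $x'':=x'$. If not, we move from $z'$ vertically upwards until we reach a point $z''$ with $d(x'')=t$. For small $\epsilon_1$ this happens within $\mathbb D_{3/2}$, because $d(\phi(z'+i/2))\ge cr_j$. In both cases (2.5), (2.7) and Lemma 2.7(a) give
$$|x-x''|\le Ct,\qquad d(x'')\ge t,\qquad W_j(x'')\ge ch^2,\qquad h\,d(x'')W_j(x'')^{-1/2}\le Ct.$$
Consequently the function
$$Z:=\sum_j\mathbf 1_{U_2^j\cap\Omega}\,\frac{W_j}{h\,d\,(W_j+h^2)^{1/2}}$$
is at least $c/t$ on $B(x'',c_0t)$. Therefore $1/H(x)\le c\,\mathcal MZ(x)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded in $L^2$, and Lemma 2.7(c) yields
$$\|Z\|_{L^2}^2\le ch^{-2}\sum_j\big(\ell^2\rho(U_3^j)+\eta_j\big)\le ch^{-2}(\ell^2+k).\qquad\square$$

**Lemma 4.2.** *The triangulation $\mathcal T_0$ has an $h$-graded refinement with at most $c(N_0+(k+\ell^2)h^{-2})$ triangles. Its smallest angle is bounded below in terms of that of $\mathcal T_0$.*

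*Proof.* We split a triangle into four congruent ones as long as $h_T>\min_TH$. The process stops because $\inf H>0$. If a final triangle $T$ is not in $\mathcal T_0$, then its parent was split, and so $H\le4h_T$ on $T$. Hence $\int_TH^{-2}\ge c$, and Lemma 4.1 bounds the number of triangles.

Let two final triangles $T,T'$ share a segment, with $h_{T'}\le h_T$. If $T'\notin\mathcal T_0$, then $h_T\le H\le4h_{T'}$ on that segment. If $T'\in\mathcal T_0$, then $h_T\le ch_{T'}$ by shape regularity. So the nodes on $\partial T$, hanging or not, have spacing comparable to $h_T$. Joining them to the barycentre of $T$ gives the required conforming mesh. □

For the remainder of this section $\mathcal T$ is $h$-graded and $\theta:=\min(1,H/d)$. By (3.1) we have $\theta^2\le2h^2/(W+h^2)$. Theorem 2.8 therefore gives
$$\|E\|_{L^2(\Omega)}\le ch\ell\|(f,g)\|,\qquad E:=\theta\,(|\nabla w|+d\,|D^2w|).\tag{4.1}$$

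**Lemma 4.3.** *The Galerkin error for (2.2) satisfies*
$$\|w-w_h\|_{H^1(\Omega)}\le ch\ell\|(f,g)\|,\qquad\|w-w_h\|_*\le ch^2\ell^2\|(f,g)\|.$$

*Proof.* Choose points $\xi_n\in\bar\Omega$, with $t_n:=H(\xi_n)$, such that the discs $B(\xi_n,t_n/5)$ are disjoint and the discs $B(\xi_n,t_n)$ cover $\bar\Omega$. By the choice of $\kappa$ we have $H\sim t_n$ on $B(\xi_n,20Mt_n)$, so these larger discs have bounded overlap. Every triangle meeting $\Omega$ lies in some $B(\xi_n,3t_n)$. Let the functions $\chi_n\in C_0^\infty(B(\xi_n,4t_n))$ form a partition of unity on $\bigcup_nB(\xi_n,3t_n)$, with $|D^i\chi_n|\le ct_n^{-i}$ for $i\le2$.

If $d(\xi_n)\ge40t_n$, let $\pi_n$ be the affine averaged Taylor polynomial of $w$ on $B(\xi_n,20t_n)$. On this disc $\theta d\sim t_n$. Otherwise let $\pi_n:=w_{\xi_n,20t_n}$; then $\theta\ge c$ on $\Omega(\xi_n,20Mt_n)$. The Bramble–Hilbert lemma in the first case and (A2) in the second give
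$$t_n^{-1}\|w-\pi_n\|_{L^2(\Omega(\xi_n,20t_n))}+\|\nabla(w-\pi_n)\|_{L^2(\Omega(\xi_n,20t_n))}\le ce_n,\qquad e_n:=\|E\|_{L^2(\Omega(\xi_n,20Mt_n))}.$$

Call $n'$ a neighbour of $n$ if $B(\xi_n,4t_n)$ and $B(\xi_{n'},4t_{n'})$ intersect. In that case $B(\xi_n,t_n)\subset B(\xi_{n'},20t_{n'})$. Since $\pi:=\pi_{n'}-\pi_n$ is affine and $|\Omega(\xi_n,t_n)|\ge ct_n^2$, we have
$$\sup_{B(\xi_n,4t_n)}\big(|\pi|+t_n|\nabla\pi|\big)\le ct_n^{-1}\|\pi\|_{L^2(\Omega(\xi_n,t_n))}\le c(e_n+e_{n'}).$$
On $B(\xi_n,3t_n)$ the function $w^*:=\sum_{n'}\chi_{n'}\pi_{n'}$ equals $\pi_n+\sum_{n'}\chi_{n'}(\pi_{n'}-\pi_n)$. Hence
$$\|w-w^*\|_{H^1(\Omega(\xi_n,3t_n))}+t_n\|D^2w^*\|_{L^2(B(\xi_n,3t_n))}\le c\sum_{n'\text{ neighbour of }n}e_{n'}.$$
As $h_T\le H$, the Lagrange interpolant of $w^*$ approximates $w$ in $H^1(\Omega)$ up to $c\|E\|_{L^2(\Omega)}$. Céa's lemma and (4.1) prove the first estimate.

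For the second, let $\psi$ solve (2.2) with $w-w_h$ and its trace as data. Then $\|w-w_h\|_*^2=(w-w_h,\psi-\psi_h)_{H^1(\Omega)}$, and we apply the first estimate to both factors. □

**Lemma 4.4.** *For $v\in H^1(\Omega)$ we have $\|v-Q_hv\|_{L^2(\Gamma)}\le ch\ell\|\theta\nabla v\|_{L^2(\Omega)}$.*

*Proof.* We first show that
$$\sigma\big(B(x,10MH(x))\big)\le ch^2\qquad\text{for }x\in\Gamma.\tag{4.2}$$
Put $t:=H(x)$. If $\kappa\delta(x)\le h^{2/\alpha}$, then (4.2) follows from (A3). Otherwise $t\le2\kappa\delta(x)$ and $x\in B(x_j,r_j/2)$ for some $j$, and the choice of $\kappa$ gives $B(x,10Mt)\subset B_j$.

Choose $x'\in\Omega$ with $|x'-x|=t$ such that $z'$ lies vertically above $\Phi(x)$. By (2.5), $K(z',\zeta)\ge c$ for $\xi\in\Gamma\cap B(x,10Mt)$. So the left-hand side of (4.2) is at most $cW(x')$. If $W(x')\ge h^2$, then (3.1) gives $t\le htW(x')^{-1/2}+\kappa t$, whence $W(x')\le4h^2$. This proves (4.2).

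For each cell $G$ fix $x_G\in G$ and a dyadic number $t_G\in[H(x_G),2H(x_G))$. By (2.1), for $\sigma$-almost all $x\in G$,
$$|v(x)-v_{x_G,t_G}|\le c\sum_{r\text{ dyadic},\ r\le5H(x)}\|\theta\nabla v\|_{L^2(\Omega(x,Mr))}.$$
Here we used that $\theta\ge c$ on $\Omega(x,5MH(x))$. For fixed $r$ and $\xi$, the set of $x\in\Gamma$ with $|x-\xi|<Mr$ and $r\le5H(x)$ has measure at most $c\min(r^\alpha,h^2)$, by (A3) and (4.2). Minkowski's inequality and Fubini's theorem now give
$$\|v-Q_hv\|_{L^2(\Gamma)}\le c\sum_{r\text{ dyadic},\ r\le10}\min(r^{\alpha/2},h)\,\|\theta\nabla v\|_{L^2(\Omega)}\le ch\ell\|\theta\nabla v\|_{L^2(\Omega)}.\qquad\square$$

## 5 Proof of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The operators $S_h$ and $P_h$ are uniformly bounded into $H^1(\Omega)$. Together with Lemmas 2.3 and 4.3 this gives, for $u\in U_{ad}$,
$$\|\bar y-S_hu\|_*+\|\bar p-p_h(u)\|_*\le c\big(h^2\ell^2+\|\bar u-u\|_{L^2(\Gamma)}\big).\tag{5.1}$$
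We compare $\bar u_h$ with $u^\circ:=\Pi_{[a,b]}(-Q_h\bar p/\nu)\in U_h\cap U_{ad}$. By (2.10), Lemma 4.4 and (4.1),
$$\nu\|\bar u-u^\circ\|_{L^2(\Gamma)}\le\|\bar p-Q_h\bar p\|_{L^2(\Gamma)}\le ch^2\ell^2.\tag{5.2}$$
The definition of $u^\circ$ implies $(\bar p+\nu u^\circ,\bar u_h-u^\circ)_{L^2(\Gamma)}\ge0$. Adding (3.2) with $u_h=u^\circ$, we find
$$\nu\|\bar u_h-u^\circ\|_{L^2(\Gamma)}^2\le(\bar p-p_h(u^\circ),\bar u_h-u^\circ)_{L^2(\Gamma)}-\|S_h(\bar u_h-u^\circ)\|_{L^2(\Omega)}^2.$$
Now (5.1) and (5.2) yield $\|\bar u_h-u^\circ\|_{L^2(\Gamma)}\le ch^2\ell^2$. The assertion follows from (5.2) and from (5.1) with $u=\bar u_h$. □

*Proof of Theorem 3.3.* Put $h^2:=(k+\ln^2N)/N$. If $h>1/3$, then $\mathcal E(k,N)\ge c$, and $\mathcal T_0$ will do because the error is always bounded. Otherwise $\ell\le\ln(N/k)\le\ln N$. The mesh of Lemma 4.2 then has at most $c(N_0+N)$ triangles, and $h^2\ell^2\le\mathcal E(k,N)$. □

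## 6 Lower bounds and proof of Theorem 3.4

Galerkin orthogonality gives
$$\|\bar y-S_h\bar u\|_{H^1(\Omega)}^2=(\bar u,\bar y-S_h\bar u)_{L^2(\Gamma)}\le c\operatorname{err}(\mathcal T).$$
The same argument applies to $\bar p-P_h(\bar y-y_d)$. Hence
$$\operatorname{err}(\mathcal T)\ge c\inf_{v_h\in V_h}\|\nabla(w-v_h)\|_{L^2(\Omega)}^2\qquad\text{for }w\in\{\bar y,\bar p\}.\tag{6.1}$$
Every function $Pf$ is an optimal adjoint state. Indeed, by (2.10) it suffices to take
$$y_d:=S\,\Pi_{[a,b]}(-Pf/\nu)-f.\tag{6.2}$$

**Lemma 6.1.** *Let $B\subset\Omega$ be a disc of radius $t$ which contains exactly $n$ triangles. If $|\nabla w(x)-\nabla w(x')|\ge\Lambda t^{-2}|x-x'|$ on $B$, then $\|\nabla(w-v_h)\|_{L^2(B)}^2\ge c\Lambda^2/(1+n)$ for all $v_h\in V_h$.*

*Proof.* We may assume $t=1$. On the convex set $T':=T\cap B$ the gradient of $v_h$ is constant, so
$$\int_{T'}|\nabla(w-v_h)|^2\ge\frac{\Lambda^2}{2|T'|}\int_{T'}\int_{T'}|x-x'|^2\ge c\Lambda^2|T'|(\operatorname{diam}T')^2.$$
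For the last step, contract $T'$ by the factor $1/4$ towards the two endpoints of a diameter.

If the triangles contained in $B$ cover half of the concentric disc $\frac12B$, we use $\sum|T'|^2\ge c/n$. Otherwise half of $\frac12B$ is covered by triangles with $\operatorname{diam}T'\ge1/2$. □

We now work in one chart. We call it *regular up to level $n$* if there is a positive measure $\mu$ on $(-3,3)$ such that
$$\mu(I)\sim(\operatorname{diam}\phi(I))^s\qquad\text{for all intervals }I\subset(-3,3)\text{ with }|I|\ge2^{-n}.\tag{6.3}$$
The constants below depend on those in (6.3), but not on $n$ or on the radius $r$ of the chart.

From now on $I$ and $J$ are half-open dyadic subintervals of $[0,1/2)$. Those of length $2^{-j}$ form level $j$. Let $z_I$ be the point at height $|I|$ above the midpoint of $I$, and let $d_I:=d(\phi(z_I))$. By Lemma 2.5,
$$d_I\sim\operatorname{diam}\phi(I)\sim|I||\phi'(z_I)|,\qquad d_J\le c(|J|/|I|)^\gamma d_I\quad\text{for }J\subset I.$$
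For dyadic $\lambda\le1$ let $R_I$ be the rectangle $\bar I\times[\lambda|I|,|I|]$, and let $E_I$ be its lower side. We consider the two functions
$$F\equiv1\qquad\text{and}\qquad F(z)=\frac1\pi\int\frac{d\mu(t)}{t-z}.\tag{6.4}$$
Both are zero-free in $\mathbb H$ and satisfy $|F'|\le|F|/\operatorname{Im}z$. Let $\psi$ be a harmonic function with $\partial_1\psi-i\partial_2\psi=\Theta:=(F\circ\Phi)\Phi'$. The next lemma shows that, because $s>1$, such a function is far from affine at every scale.

**Lemma 6.2.** *Let the chart be regular up to level $n$. There are a constant $n_0$ and, for each $I$ of level at most $n-n_0$, a disc $B_I$ of radius $t_I\sim d_I$ such that*
$$|\nabla\psi(x)-\nabla\psi(x')|\ge c|I||F(z_I)|\,t_I^{-2}|x-x'|\qquad\text{on }B_I.$$
*The centre $x_I$ of $B_I$ lies in $\phi(R_I)$ with $\lambda=2^{-n_0}$, and $t_I\le c_0d(x_I)$. The discs have bounded overlap.*

*Proof.* Summing over the intervals $J\subset I$ of length $\lambda|I|$, we get from (6.3)
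$$\int_{E_I}|\phi'|\ge c\sum_Jd_J\ge c(\max_Jd_J)^{1-s}\sum_Jd_J^s\ge c\lambda^{-\gamma(s-1)}d_I.\tag{6.5}$$
On the other hand,
$$\int_{E_I}|F|\le c|I||F(z_I)|\ln(e/\lambda).\tag{6.6}$$
This is trivial for $F\equiv1$. For the second function it follows from
$$|F(z)-F(z_I)|\le c|I|\int\frac{d\mu(t)}{|t-z||t-z_I|},\qquad\int_{E_I}\frac{|dz|}{|t-z|}\le\frac{c|I|\ln(e/\lambda)}{|t-z_I|},$$
together with $\pi\operatorname{Im}F(z_I)=|I|\int|t-z_I|^{-2}d\mu(t)$.

Put $\Theta_I:=|\Theta(\phi(z_I))|\sim|I||F(z_I)|/d_I$, and note that $\Theta\circ\phi=F/\phi'$. If we had $|\Theta\circ\phi|\ge\Theta_I/2$ on $E_I$, then (6.6) would give $\int_{E_I}|\phi'|\le cd_I\ln(e/\lambda)$. We fix $\lambda=2^{-n_0}$ so small that this contradicts (6.5).

Then $\Theta$ changes by at least $\Theta_I/2$ along a curve in $\phi(R_I)$ of length at most $cd_I$. So there is $x_I\in\phi(R_I)$ with $|\Theta'(x_I)|\ge c\Theta_I/d_I$. On $B(x_I,2c_0d(x_I))$ we have $|\Theta|\le c\Theta_I$, and hence $|\Theta''|\le c\Theta_I/d_I^2$ on the disc of half this radius. Thus $|\Theta'-\Theta'(x_I)|\le|\Theta'(x_I)|/2$ on a disc $B_I$ about $x_I$ of radius $t_I\sim d_I$, which gives the asserted inequality. The overlap is bounded since $\Phi(B_I)$ lies within bounded hyperbolic distance of $z_I$. □

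For a function $w$ let $\Lambda_I$ be the largest constant admissible in Lemma 6.1 on $B_I$, and let $N_I$ be the number of triangles contained in $B_I$. Then
$$\Lambda_I\ge c|I||F(z_I)|-C\sup_{B_I}d^2|D^2(w-\psi)|.\tag{6.7}$$
Since $\sum_IN_I\le cN$, we obtain for every finite family $\mathcal I$ of such intervals
$$\|\nabla(w-v_h)\|_{L^2(U_1\cap\Omega)}^2\ge c\sum_{I\in\mathcal I}\frac{\Lambda_I^2}{1+N_I}\ge c\,\frac{(\sum_{I\in\mathcal I}\Lambda_I)^2}{\#\mathcal I+N}.\tag{6.8}$$

**Lemma 6.3.** *For every $I$ and every dyadic $\lambda\le1$,*
$$\Big|\lambda\sum_{J\subset I,\ |J|=\lambda|I|}\ln d_J-\ln(\lambda d_I)\Big|\le C.\tag{6.9}$$
*If the chart is regular up to level $n$, the second function in (6.4) satisfies*
$$\sum_{|I|=2^{-j}}|I||F(z_I)|\ge r^s(cj-C),\qquad1\le j\le n.\tag{6.10}$$

*Proof.* By Koebe's theorem, $\chi:=\log\phi'-\log\phi'(z_I)$ satisfies $|\chi'|\le c/\operatorname{Im}z$. Hence $|\chi|\le c\ln(e|I|/\operatorname{Im}z)$ on $R_I$. By Cauchy's theorem, $\int_{E_I}\chi\,dz$ equals the integral over the other three sides, which is at most $c|I|$ in modulus. Taking real parts gives (6.9).

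Let $p_J:=\mu(J)/\mu(I)$, where $J$ has level at most $n$. By (6.3) and (6.9), the geometric mean of the $p_J$ is at most $C\lambda^s$. We fix $\lambda=2^{-n_1}$ with $C\lambda^s\le\lambda/2$. Then $p_J\le\lambda/2$ for some $J$, and Pinsker's inequality gives
$$\sum_Jp_J\ln(p_J/\lambda)\ge\tfrac12\Big(\sum_J|p_J-\lambda|\Big)^2\ge\lambda^2/8.$$
Put $\mu_0:=\mu([0,1/2))\sim r^s$ and
$$\mathcal H_j:=\sum_{|J|=2^{-j}}\frac{\mu(J)}{\mu_0}\ln\frac{\mu(J)}{\mu_0|J|}.$$
We have $\mathcal H_j\ge0$ by Jensen's inequality, and $\mathcal H_{j+n_1}\ge\mathcal H_j+\lambda^2/8$ for $j+n_1\le n$. Therefore $\mathcal H_j\ge cj-C$ for $j\le n$.

Write $F_0:=F/(i\mu_0)=F_1+iF_2$, so that $F_1>0$. By (6.3) and (2.6), $|F_0(z)|\le c(\operatorname{Im}z)^{\gamma-1}$ for $2^{-n}\le\operatorname{Im}z\le1$. Let $E$ be the lower side of $[0,\frac12]\times[2^{-j},\frac12]$. Cauchy's theorem on this rectangle gives $|\int_EF_0\log F_0\,dz|\le C$. Since $\operatorname{Re}(F_0\log F_0)=F_1\ln|F_0|-F_2\arg F_0$, it follows that
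$$\int_EF_1\ln F_1\le\frac\pi2\int_E|F_0|+C.$$
On the part of $E$ above an interval $J$ of level $j$ we have $F_1\ge c\mu(J)/(\mu_0|J|)$. The function $t\ln^+t$ is nondecreasing and differs from $t\ln t$ by at most one. So the left-hand side is at least $c\mathcal H_j-C$. Finally $\int_E|F|\le c\sum_J|J||F(z_J)|$, and (6.10) follows. □

**Lemma 6.4.** *Let the chart be regular up to level $n$, and let $t_0\in[0,1/4]$. Suppose that $w\circ\phi$ has an even harmonic extension $\tilde w$ to $B(t_0,1/4)$ with $|\nabla\tilde w|\le C_0$ and $|\partial_1\tilde w(t_0)|\ge1/C_0$. Use the discs $B_I$ belonging to $F\equiv1$. Then there is a dyadic interval $I_0$ with $|I_0|\ge c$ such that $\Lambda_I\ge c|I|$ for all $I\subset I_0$ of level at most $n-n_0$. The constants depend on $C_0$.*

*Proof.* After multiplying $w$ by a constant we have $\nabla\tilde w(t_0)=(1,0)$. Take $\psi=\operatorname{Re}\Phi$ and a short dyadic interval $I_0\ni t_0$. For $I\subset I_0$, the function $w-\psi$ is harmonic on $B(x_I,2c_0d(x_I))$ and satisfies $d|\nabla(w-\psi)|\le C|I_0||I|$ there. Hence $d^2|D^2(w-\psi)|\le C|I_0||I|$ on $B_I$. For small $|I_0|$ the claim follows from (6.7). □

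*Proof of Theorem 3.4.* The hypotheses persist when $N$ is increased, so we may assume that $N_\varepsilon$ is large. Take a chart at a point $x_0\in\Gamma$ with $\delta(x_0)\ge\frac12\operatorname{diam}\Gamma\ge c$, with a small radius $r$. By (3.3), (2.5) and (2.6), the image of $\sigma$ satisfies (6.3) up to a level $n\ge c\ln(r/\varepsilon)-C$. For $\varepsilon=0$ it does so at all levels.

(i) Since $0<a\le\bar u\le b$, we may take for $\mu$ the image of $\bar u\sigma|_{U_3}$. Let
$$\psi(x):=-\frac1\pi\int\ln|\Phi(x)-t|\,d\mu(t).$$
This function belongs to the second choice in (6.4). It is also the boundary part of the potential $V\circ\Phi$ in the proof of Lemma 2.6 for $w=\bar y$. That proof and the bound $|\bar y|\le c$ from Lemma 2.4 give
$$d|\nabla(\bar y-\psi)|\le cY\quad\text{on }U_2\cap\Omega,\qquad Y(z):=\int_{U_3\cap\Omega}K(z,\zeta)\,d\xi+\operatorname{Im}z.$$
We have $\Delta(\bar y-\psi)=\bar y=\Delta\bar y$ and $d^2\le cY$. Interior estimates and Lemma 2.7(a) therefore yield $d^2|D^2(\bar y-\psi)|\le cY(z_I)$ on $B_I$.

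On level $j$ we have $\sum_IK(z_I,\zeta)\le cj$, and hence $\sum_IY(z_I)\le c(r^2j+1)$. Let $l:=\min(n-n_0,\lfloor\log_2N\rfloor)$. From (6.7) and (6.10),
$$\sum_{|I|\ge2^{-l}}\Lambda_I\ge(cr^s-Cr^2)\,l^2-Cl.$$
As $s<2$, we can fix $r$ so that the bracket is positive. Then $l\ge c\ln N_\varepsilon$, and the sum is at least $cl^2$. It has at most $N$ terms, so (6.8) and (6.1) prove (i).

(ii) Fix $r\sim1$. Let $\chi$ be a standard cut-off function which equals one near $x_*:=\phi(i)$ and is supported in $B(x_*,c_0d(x_*))$. Put
$$w:=(1-\chi)\operatorname{Re}\frac{\Phi}{1+\Phi^2}.$$
Since $k=1$, $\Phi$ maps $\Omega$ onto $\mathbb H$. By conformal invariance, $w$ satisfies the homogeneous Neumann condition. Thus $w=Pf$ with $f=w-\Delta w$ and $\|f\|_{L^2(\Omega)}\le C$. We choose $y_d$ by (6.2).

Lemma 6.4 applies with $t_0=0$, and the hypothesis on the mesh gives $N_I\le cNd_I^s$. Because $d_I\ge c|I|^{1/\gamma}$, there is a level $j\le n-n_0$ with $j\ge c\ln N_\varepsilon$ on which $Nd_I^s\ge1$ throughout. By (6.8), the inequality of arithmetic and geometric means, and (6.9),
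$$\|\nabla(w-v_h)\|_{L^2(\Omega)}^2\ge\frac cN\sum_{I\subset I_0,\ |I|=2^{-j}}\frac{|I|^2}{d_I^s}\ge\frac cN\,2^{j(s-1)}.$$
Together with (6.1) this proves (ii). □

## 7 A perforated example and concluding remarks

*Proof of Theorem 3.5.* The Koch snowflake gives the lower bound $cN^{-1}\ln^4N$ by Theorem 3.4(i). This settles $k=1$. For $k\ge2$ it remains to find an example with error at least $cN^{-1}k\ln^2(N/k)$; one then takes the worse of the two.

*The domain.* Let $k_0:=\lfloor\sqrt{k-1}\rfloor$, so that $k/4\le k_0^2<k$. Divide the middle third of the rectangle $(0,3)\times(0,1)$ into $k_0^2$ square cells. From the centre of each cell remove a closed Koch snowflake of diameter $1/(2k_0)$. Let $\Omega$ be the resulting domain, and let $\Omega_0$ be the perforated cell rescaled to unit size. Let $\sigma$ be arc length on the outer boundary plus, on each hole, the Hausdorff measure normalized to mass $k_0^{-2}$.

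Conditions (A1) and (A3) and the measure density hold uniformly in $k_0$. For radii $r\le c/k_0$ the inequality in (A2) involves at most one curve, and Remark 2.2 applies. For larger radii we extend $v$ into the holes. By Jones' theorem [16] on $\Omega_0$, Poincaré's inequality and scaling, this increases the $L^1$-norm of the gradient on each cell by at most a fixed factor. The Sobolev–Poincaré inequality on the intersection of $B(x,r)$ with the rectangle then gives (A2).

*The data.* Let $f_0$ be $-1$, $0$ and $1$ on the left, middle and right third of $\Omega$. Let $w$ have mean value zero and satisfy $\int_\Omega\nabla w\cdot\nabla v=\int_\Omega f_0v$ for all $v\in H^1(\Omega)$. Then $\|w\|_{H^1(\Omega)}\le C$ and $w=P(f_0+w)$. We choose $y_d$ by (6.2).

For a cell $Q$ with centre $x_Q$ put $w_Q(x):=k_0w(x_Q+x/k_0)$ for $x\in\Omega_0$. Testing with $v=\min(2,\max(1,x_1))$ shows that the average of $\int_{\Omega_0}\partial_1w_Q$ over all cells is one. The average of $\|\nabla w_Q\|_{L^2(\Omega_0)}^2$ is bounded. By the Cauchy–Schwarz and Chebyshev inequalities, at least $ck_0^2$ cells satisfy
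$$\int_{\Omega_0}\partial_1w_Q\ge\tfrac12,\qquad\|\nabla w_Q\|_{L^2(\Omega_0)}\le C.\tag{7.1}$$

*The lower bound.* Fix a chart on the hole of $\Omega_0$ such that $U_4$ lies inside the unit cell. With Hausdorff measure it is regular at all levels.

The harmonic functions on $\Omega_0$ which satisfy (7.1) and the homogeneous Neumann condition on the hole form a weakly compact subset of $H^1(\Omega_0)/\mathbb R$. For each such function $v$, the even reflection $\tilde v$ of $v\circ\phi$ is harmonic in $\mathbb D_3$. The quantity $\max_{[0,1/4]}|\partial_1\tilde v|$ is weakly continuous on this set. It is positive, since otherwise $v$ would be constant by the identity theorem. Hence it is bounded below, and Lemma 6.4 applies with a common $C_0$ to all cells satisfying (7.1).

After increasing $N$ by a fixed factor, we may assume that $l:=\lfloor\log_2(N/k_0^2)\rfloor$ is large. In each of these cells the numbers $\Lambda_I$ belonging to $w_Q$, over the levels up to $l$, add up to at least $cl$. We scale back, sum the first inequality in (6.8) over the cells, and apply the Cauchy–Schwarz inequality. This gives
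$$\|\nabla(w-v_h)\|_{L^2(\Omega)}^2\ge\frac c{k_0^2}\,\frac{(k_0^2l)^2}{k_0^22^l+N}\ge c\,\frac{k\ln^2(N/k)}N.$$
The assertion follows from (6.1). □

We close with the limits of these results. The lower bounds concern the sum $\operatorname{err}(\mathcal T)$, and we do not claim that the control error alone needs the full logarithmic factors. Sharpness refers to the class of domains in Assumption 2.1. For one fixed polygon and smoother data, the estimates in [4] contain fewer logarithms. Finally, complexity is measured by the number of triangles. The cost of evaluating the conformal maps in (2.8) and of integrating over cut triangles has not been analyzed.
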